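\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbf{1}}
\def\th{\vartheta}
\def\n{\nabla}
\def\p{\partial}
\def\df{\mathrm{d}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\wh#1{\widehat{#1}}
\def\loc#1{\langle #1\rangle}
\def\toD{\stackrel{d}{\longrightarrow}}

\title{Asymptotic distributions for estimated hitting probabilities and nonsmooth functionals of jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shimizu (2020) found the limit law of the plug-in estimator of a smooth expected functional of a jump-diffusion with known L\'evy measure, and left open the case of hitting times and running extrema. We settle this case for multidimensional equations with an elliptic diffusion part and invertible jumps of any activity. All coefficients, the initial value and the L\'evy measure may depend on the unknown parameter. The probability of hitting an arbitrary Borel subset of space-time away from the starting point is of class $C^{1,\beta}$ in the parameter for every $\beta<1$, with a bound that does not depend on the shape of the set. Hence the delta method holds uniformly over all such sets, and over large classes of nonsmooth payoffs. Counterexamples show that none of ellipticity, invertibility and separation from the starting point can be dropped.

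\medskip\noindent
{\it Key words:} Delta method, hitting probability, jump-diffusion, energy estimate.\\
{\it MSC2020:} 62E20; 62M05, 60H10.
\end{abstract}

\section{Introduction}

Let $X^\th=(X^\th_t)_{t\in[0,T]}$ solve a stochastic differential equation (SDE) with jumps in $\R^d$ that depends on a parameter $\th\in\Theta\subset\R^p$. For a functional $h$ of the path, put
\[
H_h(\th)=\E[h(X^\th)].
\]
Given an estimator of the true value $\th_0$ with $\gamma_n^{-1}(\wh\th_n-\th_0)\toD Z^*$, one expects that
\begin{equation}\label{target}
\gamma_n^{-1}\{H_h(\wh\th_n)-H_h(\th_0)\}\toD \n_\th H_h(\th_0)^\top Z^* .
\end{equation}
Since $H_h$ is rarely available in closed form, the difficulty is to prove that it is differentiable.

For example, if $X^\th$ is the surplus of an insurer, the quantity of interest is the ruin probability
\begin{equation}\label{ruin}
\P\Big(\inf_{t\le T}X^\th_t<0\Big).
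\end{equation}
The indicator of ruin cannot be differentiated along the path. Nor is there a likelihood ratio, because a change of the volatility or of the jump activity index makes the laws of the paths mutually singular.

Shimizu \cite[Theorem 4.2]{s20} proves \eqref{target} for $d=1$ and $h(X^\th)=\varphi(X^\th_*)$. There $\varphi$ has a Lipschitz derivative of some order, and $X^\th_*$ has a pathwise first order expansion, as time integrals of $X^\th$ do. His proof uses the $L^q$-derivative of $X^\th$ in $\th$, and he points out two limits of that method. Running extrema and hitting probabilities such as \eqref{ruin} are posed as an open problem \cite[Remark 3.3]{s20}, and the L\'evy measure has to be essentially known \cite[Remark 4.2]{s20}.

For continuous diffusions, derivatives of barrier functionals have been studied by Gobet and Kohatsu-Higa \cite{gk03}, Frikha {\it et al.}\ \cite{fkl16}, Crisan and Kohatsu-Higa \cite{ck23} and, with respect to the boundary, by Liang and Borovkov \cite{lb24}. The closest recent work is Ishitani \cite{i26}. He gives conditions under which the finite-dimensional laws of a continuous, possibly degenerate, diffusion killed outside a moving open domain are differentiable in total variation, and obtains formulas for the derivatives. For processes with jumps, Privault and Wei \cite{pw04} compute sensitivities of ruin probabilities in a compound Poisson model. Last \cite{l14} differentiates general Poisson functionals with respect to the intensity measure; his expansion can hold for all bounded functionals only if the intensities are at finite Hellinger distance. Meng {\it et al.}\ \cite{mdl26} derive linear response formulas for the escape of jump-driven systems from regular domains.

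In this paper, we prove \eqref{target} for functionals of the form
\begin{equation}\label{h}
h(w)=\varphi\Big(\int_0^TU(t,w_t)\,\df t\Big)\,\psi\Big(\inf_{t\le T}w^1_t\Big)\,g(w_T)\,
\I_{\{(t,w_t)\notin D\text{ for all }t\in[0,T]\}} .
\end{equation}
Here $U$ and $g$ are only measurable, $\varphi$ is locally Lipschitz, $\psi$ is locally of bounded variation, and $D$ is {\it any Borel set}. Apart from growth bounds, we only ask that $D$ and the variation of $\psi$ stay away from the starting point. The main result, Theorem \ref{thm:main}, gives
\[
\sup_h\big|H_h(\th_0+u)-H_h(\th_0)-\n_\th H_h(\th_0)^\top u\big|=O(|u|^{1+\beta})\quad\text{for every }\beta<1,
\]
so that \eqref{target} holds uniformly in $h$. The dimension and the jump activity are arbitrary, and the L\'evy measure may be unknown, including its activity index. To our knowledge, differentiability for arbitrary Borel barriers and the uniformity over barriers are new even for continuous diffusions with variable coefficients.

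We assume that the diffusion part is elliptic and that the jumps act invertibly on the state. These conditions are not needed for the smooth functionals of \cite{s20}, so our theorem does not replace that result for degenerate equations. For \eqref{ruin}, however, the conclusion can fail if either condition is removed. We do not obtain a closed formula for the gradient, but we show that it can be estimated uniformly in $h$.

The proof does not differentiate paths. Monitoring the process at a given time multiplies the solution of the backward equation by a function of modulus at most one, which cannot increase a local $L^2$-norm. Energy estimates are therefore insensitive to the number of monitoring times and to the shape of the barrier. For Brownian motion, this contraction property underlies Nelson's analytic continuation in the mass parameter \cite{n64}. Energy methods for integro-differential operators are classical; see Bensoussan and Lions \cite{bl84}. To pass from $L^2$-bounds to a single starting point, we use them on a geometric sequence of scales linked by Moser's iteration \cite{m64}, which costs only a logarithm. We then balance approximation errors against regularity bounds, in the spirit of Fournier and Printems \cite{fp10} and Bally and Caramellino \cite{bc17}.

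Section \ref{sec:general} reduces the uniform delta method to bounds on second differences. Section \ref{sec:product} proves the central estimate for processes with bounded characteristics. Section \ref{sec:sde} treats SDEs and contains the main theorem. Section \ref{sec:ex} gives an application and three counterexamples.

Our notation is as follows.
\begin{itemize}
\item $A\lesssim B$ means $A\le CB$, where $C$ may depend on the model, on $T$, on the class of functionals and on fixed exponents, but not on the individual functional or on the other variables.
\item $B(y,r)$ is an open ball. $\mathbb D$ is the space of c\`adl\`ag paths $w:[0,T]\to\R^d$, $w^1$ is the first coordinate, and $\|w\|=\sup_t|w_t|$.
\item $\Delta^2_uF(\th)=F(\th+u)-2F(\th)+F(\th-u)$. For a function of $(x,\th)$, $\Delta_u^2$ acts on $\th$ and $\Delta_e^2$ acts on $x$.
\item $C_b^2$ and $C_b^{1,2}$ consist of complex functions of $x$ and of $(t,x)$, respectively, that are bounded and continuous together with the indicated derivatives.
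\item $\|F\|_{C^{1,\beta}}$ is the sum of $\sup|F|$, $\sup|\n F|$ and the $\beta$-H\"older seminorm of $\n F$.
\end{itemize}

\section{General conditions for uniform asymptotic distributions}\label{sec:general}

The problem is local, so we take $\Theta$ to be an open ball centred at $\th_0$. Let $X^{x,\th}$ be random elements indexed by $x\in\R^d$ and $\th\in\Theta$, and let $X^\th=X^{x(\th),\th}$ for a function $x(\cdot)$ of class $C^2$. Let $V$ be an open ball centred at $x_0=x(\th_0)$. For $h$ in a class $\cH$ of real functionals, put
\[
F_h(x,\th)=\E[h(X^{x,\th})],\qquad H_h(\th)=F_h(x(\th),\th).
\]
We use the following conditions, in which all bounds are uniform in $h\in\cH$.

\begin{description}
\item[A1.] $\gamma_n^{-1}(\wh\th_n-\th_0)\toD Z^*$ for a sequence $\gamma_n\downarrow0$.
\item[A2.] $F_h$ is bounded on $V\times\Theta$ and Lebesgue measurable in $x$. For each $\beta\in(0,1)$,
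\[
r^{-d}\int_{B(y,r)}|\Delta_u^2F_h(x,\th)|\,\df x\lesssim|u|^{1+\beta}\log^2(1/r)
\]
whenever $B(y,r)\subset V$, $r\le1/2$ and $\th\pm u\in\Theta$.
\item[A3.] For each $\beta\in(0,1)$, $|\Delta_e^2F_h(x,\th)|\lesssim|e|^{1+\beta}$ whenever $x\pm e\in V$ and $\th\in\Theta$.
\item[A3$'$.] $x(\th)\equiv x_0$, and $F_h(\cdot,\th)$ is Lipschitz on $V$, uniformly in $\th$.
\end{description}

We first recall a classical description of H\"older spaces, with its proof.

\begin{lemma}\label{lem:holder}
Let $G\subset\R^k$ be open, let $G'$ be a ball with closure in $G$, and let $\beta\in(0,1)$. Suppose that $|F|\le A$ on $G$, and that $|\Delta^2_eF(y)|\le A|e|^{1+\beta}$ for all segments $[y-e,y+e]\subset G$ parallel to a coordinate axis. Then $\|F\|_{C^{1,\beta}(G')}\le CA$, where $C$ depends only on $G$, $G'$ and $\beta$.
\end{lemma}

\begin{proof}
Iterate the identity
\[
F(y+e)-F(y)=\tfrac12\{F(y+2e)-F(y)\}-\tfrac12\Delta_e^2F(y+e)
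\]
until the step is comparable with the distance to $\p G$. This shows that $F$ is locally Lipschitz. Let $\rho_j$ be a product of even one-dimensional mollifiers of width $\epsilon_j=2^{-j}\epsilon_0$, with $\epsilon_0$ small. Mollifying one variable at a time gives $|F*\rho_j-F|\le kA\epsilon_j^{1+\beta}$ near $G'$. The functions $F_j=F*\rho_j*\rho_j$ converge to $F$, and
\[
F_{j+1}-F_j=(F*\rho_{j+1}-F*\rho_j)*(\rho_{j+1}+\rho_j).
\]
Hence $|\n^i(F_{j+1}-F_j)|\le CA\epsilon_j^{1+\beta-i}$ on $G'$ for $i=1,2$. The gradients converge uniformly, and the H\"older bound follows from $\sum_j\min(\epsilon_j^\beta,s\epsilon_j^{\beta-1})\le Cs^\beta$.
\end{proof}

\begin{thm}\label{thm:general}
Suppose A2 and one of A3 and A3$'$. Then there is a ball $\Theta_0$ centred at $\th_0$ such that, for every $\beta\in(0,1)$,
\begin{equation}\label{C1b}
\sup_{h\in\cH}\|H_h\|_{C^{1,\beta}(\Theta_0)}<\infty .
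\end{equation}
Write $C_\th(h)=\n_\th H_h(\th)$. If A1 also holds, then
\begin{equation}\label{lin}
\sup_{h\in\cH}\big|H_h(\wh\th_n)-H_h(\th_0)-C_{\th_0}(h)^\top(\wh\th_n-\th_0)\big|=O_p(\gamma_n^{1+\beta}),
\end{equation}
and
\begin{equation}\label{clt}
\Big(\gamma_n^{-1}\{H_h(\wh\th_n)-H_h(\th_0)\}\Big)_{h\in\cH}\toD\big(C_{\th_0}(h)^\top Z^*\big)_{h\in\cH}
\quad\text{in }\ell^\infty(\cH).
\end{equation}
\end{thm}

\begin{proof}
In both cases the functions $F_h(\cdot,\th)$ are uniformly Lipschitz on compact subsets of $V$; under A3 this follows from Lemma \ref{lem:holder}. Let $V'$ be the concentric ball of half the radius. For $y\in V'$ and small $u\neq0$, apply A2 with $r=|u|^2$ and an exponent $\beta'\in(\beta,1)$:
\[
|\Delta_u^2F_h(y,\th)|\lesssim r+r^{-d}\int_{B(y,r)}|\Delta_u^2F_h(x,\th)|\,\df x\lesssim|u|^{1+\beta}.
\]
For the other $u$, the same bound follows from boundedness. Under A3$'$, apply Lemma \ref{lem:holder} to $F_h(x_0,\cdot)$. Under A3, apply it to $F_h$ on $V'\times\Theta$ and compose with $\th\mapsto(x(\th),\th)$. This proves \eqref{C1b}.

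The event $\{\wh\th_n\in\Theta_0\}$ has probability tending to one, and on it Taylor's formula gives \eqref{lin}. The map $z\mapsto(C_{\th_0}(h)^\top z)_{h}$ is bounded and linear from $\R^p$ to $\ell^\infty(\cH)$, so \eqref{clt} follows.
\end{proof}

The uniform bound also lets us approximate the gradient and treat payoffs that depend on $\th$.

\begin{cor}\label{cor:general}
Suppose A1 and \eqref{C1b}.
\begin{itemize}
\item[(i)] Let $\wh C_n(h)$ be the vector of forward difference quotients of $H_h$ at $\wh\th_n$ with step $\epsilon_n\downarrow0$. Then $\sup_h|\wh C_n(h)-C_{\th_0}(h)|=O_p((\epsilon_n+\gamma_n)^\beta)$.
\item[(ii)] If $h_k,h\in\cH$ and $H_{h_k}\to H_h$ pointwise on $\Theta_0$, then $C_{\th_0}(h_k)\to C_{\th_0}(h)$.
\item[(iii)] Let $H(\th)=\E[h_\th(X^\th)]$ with $h_\th\in\cH$. Suppose that $\th\mapsto\E[h_\th(X^{\th'})]$ is continuous at $\th_0$ for each $\th'\in\Theta_0$, and is differentiable at $\th_0$ with gradient $\dot H$ when $\th'=\th_0$. Then
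\[
\gamma_n^{-1}\{H(\wh\th_n)-H(\th_0)\}\toD\big(\dot H+C_{\th_0}(h_{\th_0})\big)^\top Z^*.
\]
\end{itemize}
\end{cor}

\begin{proof}
By \eqref{C1b}, a difference quotient at $\th$ with step $\epsilon$ differs from the corresponding component of $C_{\th_0}(h)$ by $O((\epsilon+|\th-\th_0|)^\beta)$, uniformly in $h$. This gives (i). It also gives (ii), by taking $\th=\th_0$ and letting first $k\to\infty$ and then $\epsilon\to0$. For (iii), write
\[
H(\th_0+u)-H(\th_0)=C_{\th_0}(h_{\th_0+u})^\top u+O(|u|^{1+\beta})+\dot H^\top u+o(|u|)
\]
and use (ii).
\end{proof}

\section{Expected product functionals for Markov processes}\label{sec:product}

Let $\cP$ be the set of {\it product functionals}
\begin{equation}\label{product}
h(w)=\prod_{i=1}^lf_i(w_{t_i}),\qquad l\ge1,\quad 0\le t_1<\dots<t_l\le T,
\end{equation}
where the $f_i$ are complex Borel functions with $|f_i|\le1$. We shall prove a bound of the type A2 that does not depend on $l$, $t_i$ or $f_i$.

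\subsection{Energy estimates}

Let $\nu$ be a measure on $E=\R^{d'}\setminus\{0\}$. In this section, $X^{x,\th}$ is a Markov process started at $x$, with transition semigroup $P^\th_t$ and generator
\begin{equation}\label{L}
L_\th v=a^\top\n v+\tfrac12\mathrm{tr}(bb^\top\n^2v)+\int_E\{v\circ\Phi-v-c^\top\n v\}\,\kappa\,\nu(\df z).
\end{equation}
Here $a,b$ are functions of $(x,\th)$, while $c$ and $\kappa\ge0$ are functions of $(x,z,\th)$. We have put $\Phi(x)=x+c(x,z,\th)$ and $\n=\n_x$. For a constant $K\ge2$, we assume the following.

\begin{description}
\item[C($K$).] (i) The functions $a$, $b$, $\kappa$, $c/|z|$ and their derivatives $\n_x^i\n_\th^j$ ($i\le1$, $j\le2$) are continuous in $(x,\th)$ and bounded by $K$. Also $\int|z|^2\nu(\df z)\le K$.

(ii) $bb^\top\ge K^{-1}I_d$. For each $z$ there is an open set $O_z\subset\R^d$ such that $\kappa(x,z,\cdot)=0$ for $x$ outside a closed set contained in $O_z$. On $O_z$, the map $\Phi$ is of class $C^2$ and
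\[
|\n^2\Phi|\le K,\qquad K^{-1}|x-y|\le|\Phi(x)-\Phi(y)|\le K|x-y|.
\]

(iii) For $f\in C_b^2$, the function $v=P^\th_tf$ is in $C_b^{1,2}$ on bounded time intervals and $\p_tv=L_\th v$.
\end{description}

The dependence on $K$ will matter. We write $A\preceq B$ if $A\le K^NB$ with $N$ depending only on the dimensions. For a time interval $I$ of length at most one, define
\[
\loc f_r=\sup_y\Big(r^{-d}\int_{B(y,r)}|f|^2\,\df x\Big)^{1/2},\qquad
\|v\|_{I,q}=\sup_y\|v\|_{L^q(I\times B(y,1))}.
\]
A {\it test function} is a measurable function $\phi(t,x)$, of class $C^1$ in $x$ and bounded together with $\n\phi$, that vanishes outside $I\times B(y,2)$ for some $y$. Put $[\phi]_q=\|\phi\|_{L^q}+\|\n\phi\|_{L^q}$ and
\[
\|G\|_{I,*}=\sup\Big\{\Big|\iint\phi\,G\,\df x\,\df t\Big|:\ \phi\text{ a test function},\ [\phi]_2\le1\Big\}.
\]

\begin{lemma}\label{lem:form}
Suppose C($K$). Let $(q,q')=(2,2)$ or $(1,\infty)$, and let $v(t,x)$ be measurable with $v(t,\cdot)$ bounded in $C_b^2$. For $j=0,1,2$, $u\in\R^p$ and every test function $\phi$,
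\[
\Big|\iint\phi\,\{(u^\top\n_\th)^jL_\th\}v\,\df x\,\df t\Big|\preceq|u|^j\,[\phi]_{q'}\big(\|v\|_{I,q}+\|\n v\|_{I,q}\big).
\]
\end{lemma}

\begin{proof}
We may take $|u|=1$. Denote the right-hand side by $M$. The drift term is $\preceq M$ by H\"older's inequality, and so is the diffusion term after one integration by parts.

The $\th$-derivatives of order at most two of the integrand in \eqref{L} are sums of terms
\[
T_0=k_0\,(v\circ\Phi-v-c^\top\n v),\quad
T_1=k_1^\top\{(\n v)\circ\Phi-\n v\},\quad
T_2=\mathrm{tr}\{k_2\,(\n^2v)\circ\Phi\},
\]
where $k_i$ is supported in $O_z$ and $|k_i|+|\n k_i|\preceq|z|^i$. Each term is $O(|z|^2)$ pointwise, which justifies differentiation under the integral. It suffices to show that $|\iint\phi\,T_i|\preceq|z|^2M$ for each fixed $z$.

The set $\Phi(O_z\cap B(y,1))$ has diameter at most $2K$, and $|\det D\Phi|\ge K^{-d}$ on $O_z$, where $D\Phi$ is the Jacobian matrix. A change of variables therefore gives
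\begin{equation}\label{cov}
\|\I_{O_z}\,(f\circ\Phi)\|_{I,q}\preceq\|f\|_{I,q}.
\end{equation}
For $T_2$, use
\[
(\n\p_iv)\circ\Phi=(D\Phi^\top)^{-1}\n\{(\p_iv)\circ\Phi\}.
\]
On $O_z$, the matrix $(D\Phi^\top)^{-1}$ and its first derivatives are $\preceq1$. One integration by parts and \eqref{cov} give the claim. If $|z|\ge1/(2K)$, then $1+|z|\preceq|z|^2$, and the claims for $T_0$ and $T_1$ follow directly from \eqref{cov}.

Let $|z|<1/(2K)$. The maps $\Phi_s=x+sc$, $s\in[0,1]$, are bi-Lipschitz on $\R^d$ with constant $2$, so they satisfy \eqref{cov} without the indicator. In particular,
\[
\|v\circ\Phi_s-v\|_{I,q}\le K|z|\int_0^s\|(\n v)\circ\Phi_{s'}\|_{I,q}\,\df s'\preceq|z|\,\|\n v\|_{I,q}.
\]
Moreover,
\[
(\n v)\circ\Phi_s-\n v=\n(v\circ\Phi_s-v)-s\,(Dc)^\top(\n v)\circ\Phi_s .
\]
Multiply by $\phi k_1^\top$ and integrate the first term by parts. Both terms are then $\preceq|z|^2M$. The case $s=1$ is the claim for $T_1$. The claim for $T_0$ follows by taking $k_1=k_0c$ and integrating over $s\in[0,1]$.
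\end{proof}

\begin{lemma}\label{lem:energy}
Suppose C($K$). There is $\ell=K^{-N}$, with $N$ depending only on the dimensions, with the following property. Let $I=[s,s']$ have length at most $\ell$. Let $v$ be left-continuous in $t\in I$ and of class $C_b^{1,2}$ between finitely many times, at which $|v(t+,x)|\le|v(t,x)|$. Suppose that between these times
\[
\mathrm{Re}\,\{\bar v\,(\p_tv-L_\th v-G)\}\le0
\]
for a bounded measurable $G$. Then
\[
\sup_{t\in I}\loc{v(t)}_1+\|\n v\|_{I,2}\preceq\loc{v(s)}_1+\|G\|_{I,*}.
\]
\end{lemma}

\begin{proof}
Let $M<\infty$ be the left-hand side. Since
\[
L_\th|v|^2-2\mathrm{Re}(\bar vL_\th v)=|b^\top\n v|^2+\int_E|v\circ\Phi-v|^2\kappa\,\nu(\df z),
\]
we have
\[
\p_t|v|^2+K^{-1}|\n v|^2\le L_\th|v|^2+2\mathrm{Re}(\bar vG).
\]
Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $B(0,1)$ and has compact support in $B(0,2)$. Multiply the inequality by $\chi(x-y)$ and integrate over $[s,t]\times\R^d$. The jumps of $\int\chi(x-y)|v|^2\,\df x$ in time are nonpositive and may be discarded.

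Apply Lemma \ref{lem:form} to $|v|^2$ with $j=0$ and $q=1$. The contribution of $L_\th|v|^2$ is
\[
\preceq\|v\|_{I,2}\big(\|v\|_{I,2}+\|\n v\|_{I,2}\big)\le\ell^{1/2}M^2 .
\]
The contribution of $G$ is $\preceq\|G\|_{I,*}M$. Taking suprema over $t$ and $y$, we obtain
\[
M^2\le K^{N_0}\big(\loc{v(s)}_1^2+\ell^{1/2}M^2+\|G\|_{I,*}M\big)
\]
for a dimensional constant $N_0$. The choice $\ell=K^{-2N_0-2}$ completes the proof.
\end{proof}

\subsection{Second differences in the parameter}

Fix $h$ as in \eqref{product}, and assume for the moment that all $f_i\in C_b^2$. For $0\le s\le t$, define
\[
S^\th_{s,t}g(x)=\E\Big[g(X^{x,\th}_{t-s})\prod_{i:\,s<t_i\le t}f_i(X^{x,\th}_{t_i-s})\Big].
\]
These operators preserve $C_b^2$, and they satisfy $S^\th_{s,t}S^\th_{t,t'}=S^\th_{s,t'}$ and $|S^\th_{s,t}g|\le P^\th_{t-s}|g|$.

\begin{lemma}\label{lem:window}
Suppose C($K$). Let $r\in(0,1]$, $s\ge0$ and $S^\th=S^\th_{s,s+\ell r^2}$. For $g\in C_b^2$ and $\th\pm u\in\Theta$,
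\[
\|S^\th g\|_\infty\preceq\loc g_r,\qquad
\loc{(S^{\th\pm u}-S^\th)g}_r\preceq|u|\loc g_r,\qquad
\loc{(\Delta_u^2S^\th)g}_r\preceq|u|^2\loc g_r .
\]
\end{lemma}

\begin{proof}
The process $r^{-1}X_{r^2t}$ has a generator of the form \eqref{L}, with coefficients
\[
ra(rx,\th),\qquad b(rx,\th),\qquad r^{-1}c(rx,rz,\th),\qquad\kappa(rx,rz,\th)
\]
and measure $A\mapsto r^2\nu(rA)$. This measure has the same second moment as $\nu$, and the new data satisfy C($K$) with the same $K$. Since $\loc g_r=\loc{g(r\,\cdot)}_1$, we may assume $r=1$ and, after shifting the $t_i$, $s=0$.

Let $I=[0,\ell]$ and $v(t)=S^\th_{\ell-t,\ell}\,g$. Let the superscripts $\pm$ refer to the parameters $\th\pm u$, and put $w^\pm=v^\pm-v$ and $w=w^++w^-$. At time $\ell-t_i$, all these functions are multiplied by the same factor $f_i$. Between these times,
\begin{gather*}
\p_tv=Lv,\qquad \p_tw^\pm=Lw^\pm+(L^\pm-L)v^\pm,\\
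\p_tw=Lw+(\Delta_u^2L)v+\sum_\pm(L^\pm-L)w^\pm ,
\end{gather*}
and $w^\pm(0)=w(0)=0$. By Lemma \ref{lem:form} and Taylor's formula in $\th$,
\[
|u|\,\|(L^\pm-L)f\|_{I,*}+\|(\Delta_u^2L)f\|_{I,*}\preceq|u|^2\big(\|f\|_{I,2}+\|\n f\|_{I,2}\big).
\]
Apply Lemma \ref{lem:energy} first to $v$ and $v^\pm$, then to $w^\pm$, and finally to $w$. This gives the second and third inequalities.

The first inequality is proved by Moser's iteration. For $\epsilon>0$, now put $f=(|g|^2+\epsilon^2)^{1/2}$ and $v(t)=P_t^\th f\ge\epsilon$. By convexity, $\p_tv^q\le Lv^q$ for $q\ge1$. Let
\[
\omega=1+2/d,\qquad I_j=[(1-2^{-j})\ell/2,\ \ell],\qquad A_j=\|v\|_{I_j,2\omega^j}.
\]
Choose a smooth $\zeta_j(t)\in[0,1]$ that vanishes at the left end of $I_j$, equals one on $I_{j+1}$ and has $|\zeta_j'|\preceq2^j$. Lemma \ref{lem:energy} applies on $I_j$ to $v_j=\zeta_jv^{\omega^j}$, with $G=\zeta_j'v^{\omega^j}$. On a unit ball we have the Gagliardo--Nirenberg inequality $\|\cdot\|_{L^{2\omega}}^{2\omega}\le C\|\cdot\|_{H^1}^2\|\cdot\|_{L^2}^{4/d}$. Integrating it in time, we find
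\[
A_{j+1}^{\omega^j}\le\|v_j\|_{I_j,2\omega}\preceq\sup_{t\in I_j}\loc{v_j(t)}_1+\|\n v_j\|_{I_j,2}\preceq2^jA_j^{\omega^j},
\]
with constants independent of $j$. Since $\sum_j(1+j)\omega^{-j}<\infty$, it follows that $\sup_jA_j\preceq A_0$. Lemma \ref{lem:energy} also gives $A_0\preceq\loc f_1$. As $v$ is continuous,
\[
\|S^\th g\|_\infty\le\|v(\ell)\|_\infty\le\sup_jA_j\preceq\loc f_1 .
\]
It remains to let $\epsilon\to0$.
\end{proof}

\begin{thm}\label{thm:product}
Suppose C($K$). For all $h\in\cP$, $y\in\R^d$, $r\in(0,1/2]$ and $\th\pm u\in\Theta$,
\[
r^{-d}\int_{B(y,r)}\big|\Delta_u^2\,\E[h(X^{x,\th})]\big|\,\df x\preceq(1+T)^2|u|^2\log^2(1/r).
\]
\end{thm}

\begin{proof}
A factor at time zero cannot increase the integrand, so let $t_1>0$. We may also assume $f_i\in C_b^2$. Indeed, $f_i$ can be approximated by such functions of modulus at most one in $L^1$ of the finite measure $\sum_{\th'\in\{\th,\th\pm u\}}\int_{B(y,r)}P^{\th'}_{t_i}(x,\cdot)\,\df x$, and the left-hand side converges along the approximation.

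Put $r_k=\min(2^{k-1}r,1)$, $s_0=0$ and $s_k=s_{k-1}+\ell r_k^2$. The first index $J$ with $s_J\ge T$ satisfies
\[
J\preceq(1+T)\log(1/r).
\]
Let $S_k=S^\th_{s_{k-1},s_k}$, $g_J=1$ and $g_{k-1}=S_kg_k$. Then $|g_k|\le1$ and $g_0(x)=\E[h(X^{x,\th})]$. Note that $\loc f_{r_k}\le2^{d/2}\loc f_{r_{k+1}}$.

Suppose that functions in $C_b^2$ satisfy $w_J=0$ and $w_{k-1}=S_kw_k+e_k$. Then
\[
w_{k-1}=e_k+\sum_{j=k+1}^JS_k\cdots S_{j-1}e_j .
\]
The $S_i$ are contractions for the supremum norm, and $\|S_{j-1}e_j\|_\infty\preceq\loc{e_j}_{r_j}$ by Lemma \ref{lem:window}. Thus only one constant is lost in each term, and
\begin{equation}\label{recursion}
\max_k\loc{w_{k-1}}_{r_k}\preceq J\max_k\loc{e_k}_{r_k}.
\end{equation}

Use the superscripts $\pm$ as before. For $w_k=g_k^\pm-g_k$ we have $e_k=(S_k^\pm-S_k)g_k^\pm$. Lemma \ref{lem:window} and \eqref{recursion} give $\loc{g_k^\pm-g_k}_{r_k}\preceq J|u|$ for $1\le k\le J$. For $w_k=\Delta_u^2g_k$ we have
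\[
e_k=(\Delta_u^2S_k)g_k+\sum_\pm(S_k^\pm-S_k)(g_k^\pm-g_k),
\]
so $\loc{e_k}_{r_k}\preceq J|u|^2$. Hence $\loc{\Delta_u^2g_0}_r\preceq J^2|u|^2$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Nonsmooth expected functionals of semimartingales}\label{sec:sde}

\subsection{Equations with an unknown L\'evy measure}

From now on, $X=X^{x,\th}$ is the solution in $\R^d$ of
\begin{equation}\label{sde}
X_t=x+\int_0^ta(X_s,\th)\,\df s+\int_0^tb(X_s,\th)\,\df W_s+\int_0^t\!\!\int_Ec(X_{s-},z,\th)\,\widetilde N^\th(\df s,\df z).
\end{equation}
Here $W$ is a multidimensional Wiener process, $N^\th$ is an independent Poisson random measure with intensity $\df s\,\nu_\th(\df z)$, and $\widetilde N^\th$ is its compensated version. As before, $X^\th=X^{x(\th),\th}$ with $x(\cdot)$ of class $C^2$. The bounds in the following assumptions are uniform in $z$ and $\th$.

\begin{description}
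\item[B1.] The functions $a$, $b$ and $c/|z|$ are measurable, of class $C^3$ in $(x,\th)$ and of linear growth in $x$. Their derivatives $\n_x^i$, $i=1,2,3$, are bounded. Their other derivatives in $(x,\th)$ up to order three are of polynomial growth in $x$.
\item[B2.] $\nu_\th(\df z)=\kappa(z,\th)\nu(\df z)$, where $\int|z|^k\nu(\df z)<\infty$ for every $k\ge2$. The function $\kappa\ge0$ is of class $C^2$ in $\th$, and $\kappa$, $\n_\th\kappa$ and $\n_\th^2\kappa$ are bounded.
\item[B3.] There is $\lambda>0$ such that $bb^\top\ge\lambda I_d$ and
\[
|x+c(x,z,\th)-y-c(y,z,\th)|\ge\lambda|x-y|,\qquad x,y\in\R^d .
\]
\end{description}

\begin{remark}
The second part of B3 is automatic for additive jumps. A known L\'evy measure is the case $\kappa\equiv1$. Condition B2 does not require the Poisson measures $N^\th$ to have equivalent laws; see Example \ref{ex:ruin}.
\end{remark}

We use the following standard consequences of B1 and B2; see Gihman and Skorohod \cite[Part II, Chapter 2]{gs72} or Kunita \cite[Chapters 3 and 4]{k19}. They hold for every $k\ge2$, uniformly in $\th$.
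\begin{itemize}
\item[(S1)] $X$ is a quasi-left-continuous Markov process. We have $\E\|X^{x,\th}\|^k\lesssim1+|x|^k$ and $\E\sup_{t\le\delta}|X_t^{x,\th}-x|^2\lesssim(1+|x|^2)\delta$ for $\delta\le T$.
\item[(S2)] The map $x\mapsto X^{x,\th}$ is twice continuously differentiable for the norm $(\E\|\cdot\|^k)^{1/k}$, with bounded first and second derivatives.
\item[(S3)] For $f\in C_b^2$, the function $P_t^\th f(x)=\E[f(X^{x,\th}_t)]$ and its first two $x$-derivatives are bounded and jointly continuous on bounded time intervals, and $P_t^\th f$ solves Kolmogorov's backward equation.
\end{itemize}

\subsection{Localization and approximation}

Let $V$ be a ball in $\R^d$. The first lemma connects \eqref{sde} with Section \ref{sec:product}.

\begin{lemma}\label{lem:local}
Suppose B1--B3. There is $N$ such that, for every $k\ge1$,
\begin{equation}\label{localized}
r^{-d}\int_{B(y,r)}|\Delta_u^2F_h(x,\th)|\,\df x\lesssim R^N|u|^2\log^2(1/r)+R^{-k}
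\end{equation}
for all $h\in\cP$, $R\ge2$, $\th\pm u\in\Theta$ and $B(y,r)\subset V$ with $r\le1/2$.
\end{lemma}

\begin{proof}
Let $\chi$ be the cut-off function of Lemma \ref{lem:energy}, and put
\[
\bar a=\chi\Big(\frac xR\Big)\Big(a-\int_{|z|>R}c\,\nu_\th(\df z)\Big),\qquad
\bar b=b\Big(x\chi\Big(\frac xR\Big),\th\Big),\qquad
\bar c=\chi\Big(\frac x{2R}\Big)c .
\]
By linear growth, $|\n\bar c|\le C|z|$ with $C\ge1$ independent of $R$. Let $z_0=1/(2C)$. Put $\bar\kappa=\kappa$ for $|z|\le z_0$ and $\bar\kappa=\chi(x/R)\kappa$ for $z_0<|z|\le R$. For $|z|>R$, set $\bar\kappa$ and $\bar c$ equal to zero.

These coefficients satisfy (i) and (ii) of C($K$), with $K$ a fixed power of $R$. For $|z|\le z_0$ take $O_z=\R^d$, since $|\n\bar c|\le1/2$. For the other $z$ take $O_z=B(0,2R)$, on which $\bar c$ equals $c$ or $0$.

To check (iii), write the corresponding operator \eqref{L} as $\bar L=L^0+\Lambda(\Pi-\mathrm{Id})$, where
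\[
\Pi f(x)=f(x)+\Lambda^{-1}\int_{|z|>z_0}\{f(x+\bar c)-f(x)\}\,\bar\kappa\,\nu(\df z).
\]
For a large constant $\Lambda$, $\Pi$ is a Markov kernel that is bounded on $C_b^2$. The operator $L^0$ generates an SDE with bounded coefficients that satisfies B1 and B2. Let $P^0$ be its semigroup. Inserting jumps with kernel $\Pi$ at rate $\Lambda$ gives a Markov process $\bar X$ with semigroup
\[
\bar P_tf=e^{-\Lambda t}\sum_{j\ge0}\Lambda^j\int_{0<s_1<\dots<s_j<t}P^0_{s_1}\Pi P^0_{s_2-s_1}\cdots\Pi P^0_{t-s_j}f\,\df s .
\]
By (S2) and (S3), the series converges with two $x$-derivatives, uniformly on bounded time intervals, and its terms have jointly continuous $x$-derivatives. By Dynkin's formula, the right time derivative of $\bar P_tf(x)$ is $\bar L\bar P_tf(x)$. This is bounded and continuous, so (iii) holds.

The process $\bar X$ can be driven by the same $W$ and $N^\th$ as $X$. To do so, discard the atoms with $|z|>R$, and accept each atom with $z_0<|z|\le R$ with probability $\chi(\bar X_{t-}/R)$. By pathwise uniqueness, $\bar X=X$ on $[0,T]$ unless $\|X\|\ge R$ or some atom has $|z|>R$. By (S1) and B2, this exceptional event has probability $\lesssim R^{-k}$ for $x\in V$. Now apply Theorem \ref{thm:product} to $\bar X$.
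\end{proof}

Next we pass from discrete to continuous monitoring. For a Borel set $D\subset[0,T]\times\R^d$, let $h_D(w)$ be the indicator that $(t,w_t)\notin D$ for all $t\in[0,T]$.

We use the measurable projection and section theorem \cite[III.44--45]{dm78}. On a complete finite measure space, the projection of a product measurable set $A\subset[0,T]\times\Omega$ onto $\Omega$ is measurable, and on this projection there is a measurable time $\sigma$ with $(\sigma(\omega),\omega)\in A$. In particular, $h_D$ is universally measurable.

\begin{lemma}\label{lem:closure}
Suppose B1 and B2. Let $Q$ be a finite measure on $\mathbb D$ that is a mixture of the laws of $X^{x,\th}$, $(x,\th)\in V\times\Theta$, and let $\overline\cP$ be the closure of $\cP$ in $L^1(Q)$. Then $\overline\cP$ is closed under products. It contains $h_D$ for every Borel set $D$, and $\exp\{i\int_0^TU(t,w_t)\,\df t\}$ for every real Borel function $U$ of polynomial growth.
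\end{lemma}

\begin{proof}
The first assertion holds because $\cP$ is closed under products and its elements are bounded by one. For bounded continuous $U$, use Riemann sums. A general $U$ is a limit of such functions in $L^1$ of the finite measure $Q(w_t\in\df x)\,\df t$.

If $D$ is relatively open, then by right-continuity it suffices to monitor the path at the rational times and at $T$. So $h_D$ is a pointwise limit of elements of $\cP$.

If $D$ is compact, let $D_k$ be its open $1/k$-neighbourhood and let $\tau_k$ be the first entrance time of $(t,w_t)$ into $D_k$. On the event that every $D_k$ is visited, $\tau_k$ increases to some $\tau\le T$, and $(\tau_k,w_{\tau_k})\in\overline{D_k}$. Quasi-left-continuity gives $w_{\tau_k}\to w_\tau$ almost everywhere on this event, and hence $(\tau,w_\tau)\in D$. Thus $h_{D_k}\to h_D$ $Q$-a.e.

If $D$ is Borel, choose a measurable time $\sigma$ with $(\sigma,w_\sigma)\in D$ on $\{h_D=0\}$. The image of $Q$ under $(\sigma,w_\sigma)$ is inner regular. So for each $\epsilon>0$ there is a compact $D'\subset D$ with $Q(h_{D'}\ne h_D)\le\epsilon$.
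\end{proof}

The last lemma controls the dependence on the initial value. It rests on the Bismut--Elworthy--Li formula for jump-diffusions; we repeat the short derivation of Cass and Friz \cite{cf07}, since our coefficients are unbounded.

\begin{lemma}\label{lem:bel}
Suppose B1--B3 and let $q>1$. For $t\in(0,T]$ and every universally measurable $g$ of polynomial growth,
\[
|\Delta_e^2P^\th_tg(x)|\lesssim\frac{|e|^2}t\Big(\int_{-1}^1P^\th_t|g|^q(x+se)\,\df s\Big)^{1/q}.
\]
\end{lemma}

\begin{proof}
We omit $\th$. By approximation in $L^q$ of the sum of the finite measures that occur in the inequality, we may assume $g\in C_b^2$.

The right inverse $b^+=b^\top(bb^\top)^{-1}$ is bounded by B3. So are its $x$-derivatives
\[
\p b^+=-b^+(\p b)b^++(\mathrm{Id}-b^+b)(\p b)^\top(bb^\top)^{-1},
\]
because $b^+b$ is an orthogonal projection. Let $Y_s$ be the Jacobian matrix of $X_s$ in $x$, and put $M_t=t^{-1}\int_0^t(b^+(X_s)Y_s)^\top\df W_s$. By (S2) and the Burkholder--Davis--Gundy inequality, $M_t$ and $\n_xM_t$ have $L^k$-norms $\lesssim t^{-1/2}$ for every $k$.

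By It\^o's formula and (S3), $g(X_t)-P_tg(x)$ is the sum of $\int_0^t(\n P_{t-s}g)^\top b\,(X_s)\,\df W_s$ and a square integrable integral against $\widetilde N^\th$. The latter is orthogonal to $M_t$, so
\[
\E[g(X_t)M_t]=\frac1t\int_0^t\E\big[Y_s^\top\n P_{t-s}g(X_s)\big]\,\df s=\n P_tg(x).
\]
H\"older's inequality gives $|\n P_tg|\lesssim t^{-1/2}(P_t|g|^q)^{1/q}$. Now put $g_1=P_{t/2}g$ and differentiate $\n P_tg(x)=\E[g_1(X_{t/2})M_{t/2}]$ once more:
\[
|\n^2P_tg|\lesssim t^{-1/2}\big(P_{t/2}(|\n g_1|^q+|g_1|^q)\big)^{1/q}\lesssim t^{-1}(P_t|g|^q)^{1/q}.
\]
Taylor's formula gives the assertion.
\end{proof}

\subsection{Hitting probabilities and other nonsmooth functionals}

Fix $m\ge1$ and $0<\eta<\min(1,T)$. Let $\cH(\eta,m)$ be the class of all functionals \eqref{h} with the following properties.
\begin{itemize}
\item $U$ and $g$ are real Borel functions, and $|U(t,x)|$ and $|g(x)|$ are at most $m(1+|x|)^m$.
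\item $\varphi:\R\to\R$ is locally Lipschitz, and $|\varphi(y)|+|\varphi'(y)|\le m(1+|y|)^m$ a.e.
\item $\psi:\R\to\R$ is right-continuous and constant on $[x_0^1-\eta,x_0^1+\eta]$. For every $R>0$, the sum of $|\psi(0)|$ and the variation of $\psi$ on $[-R,R]$ is at most $m(1+R)^m$.
\item $D\subset[0,T]\times\R^d$ is a Borel set disjoint from $[0,\eta]\times B(x_0,\eta)$.
\end{itemize}
We can now state the main result.

\begin{thm}\label{thm:main}
Suppose B1--B3, and let $\cH=\cH(\eta,m)$. There is a ball $\Theta_0$ centred at $\th_0$ such that
\[
\sup_{h\in\cH}\|H_h\|_{C^{1,\beta}(\Theta_0)}<\infty\qquad\text{for every }\beta\in(0,1).
\]
If the estimator $\wh\th_n$ satisfies A1, then the uniform expansion \eqref{lin} holds with $C_{\th_0}(h)=\n_\th H_h(\th_0)$, and
\[
\Big(\gamma_n^{-1}\{H_h(\wh\th_n)-H_h(\th_0)\}\Big)_{h\in\cH}\toD\big(C_{\th_0}(h)^\top Z^*\big)_{h\in\cH}
\quad\text{in }\ell^\infty(\cH).
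\]
The conclusions of Corollary \ref{cor:general} hold as well.
\end{thm}

\begin{proof}
By Theorem \ref{thm:general}, it suffices to check A2 and A3 for $V=B(x_0,\eta/2)$. The functions $F_h$ are uniformly bounded on $V\times\Theta$ by (S1).

{\it Step 1: condition A2.} For $R\ge2$, define $h^R$ by replacing $\varphi$, $\psi$ and $g$ in \eqref{h} by
\[
\varphi_R=\varphi\,\chi(\cdot/R),\qquad\psi_R=\psi\,\I_{[-R,R)},\qquad g_R=g\,\I_{B(0,R)},
\]
where $\chi$ is now a cut-off on $\R$. By (S1), $|F_h-F_{h^R}|\lesssim R^{-k}$ on $V\times\Theta$ for every $k$. We have
\[
\varphi_R(y)=\int e^{i\xi y}\,\wh\varphi_R(\xi)\,\df\xi,\qquad\psi_R(y)=\int\I_{\{y\ge s\}}\,\df\psi_R(s).
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|\wh\varphi_R\|_{L^1}\lesssim\|\varphi_R\|_{L^2}+\|\varphi_R'\|_{L^2}\lesssim R^{m+1}.
\]
The total variation of $\psi_R$ is $\lesssim R^m$. Also $\inf_tw_t^1\ge s$ if and only if the path avoids $D_s=\{(t,x):x^1<s\}$. Hence $h^R$ is the integral, against a complex measure in $(\xi,s)$ of total variation $\lesssim R^{3m+1}$, of the functionals
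\[
h_{\xi,s}(w)=\exp\Big\{i\xi\int_0^TU(t,w_t)\,\df t\Big\}\,h_{D_s}(w)\,\frac{g_R(w_T)}{m(1+R)^m}\,h_D(w).
\]

Fix $y,r,\th,u$, and let $Q=\sum_{\th'\in\{\th,\th\pm u\}}\int_{B(y,r)}\P(X^{x,\th'}\in\cdot\,)\,\df x$. The left-hand side of \eqref{localized} is a continuous seminorm on $L^1(Q)$. By Lemma \ref{lem:closure}, every $h_{\xi,s}$ therefore satisfies \eqref{localized} with the same constant. Integrating in $(\xi,s)$, we get
\[
r^{-d}\int_{B(y,r)}|\Delta_u^2F_h(x,\th)|\,\df x\lesssim R^{N'}|u|^2\log^2(1/r)+R^{-k}
\]
for every $k$, where $N'=N+3m+1$. For small $u$, take $R=|u|^{-(1-\beta)/N'}$ and $k\ge2N'/(1-\beta)$. For the other $u$, use boundedness. This proves A2. The conditions on $\psi$ and $D$ that involve $\eta$ have not been used so far.

{\it Step 2: condition A3.} Let $\delta_j=2^{-j}\eta$ for $j\ge0$. Define $h_j$ by restricting the integral, the infimum and the monitoring of $D$ in \eqref{h} to $[\delta_j,T]$. For $x\in V$, let
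\[
\Omega_j=\Big\{\sup_{t\le\delta_j}|X^{x,\th}_t-x|<\eta/2\Big\}.
\]
Then $\P(\Omega_j^c)\lesssim\delta_j$ by (S1).

On $\Omega_j$, the path stays in $B(x_0,\eta)$ up to time $\delta_j$, so it avoids $D$ during that time. The infima of $X^1$ over $[0,T]$ and over $[\delta_j,T]$ either coincide or both lie in $[x_0^1-\eta,x_0^1+\eta]$. Thus only the factor $\varphi$ can differ between $h$ and $h_j$ on $\Omega_j$. It follows that, for some $m'$,
\[
|h(X)-h_j(X)|\lesssim(1+\|X\|)^{m'}\big(\delta_j+\I_{\Omega_j^c}\big).
\]
Choose $q>1$ with $q^{-2}=(1+\beta)/2$. H\"older's inequality and (S1) give
\[
\|h(X)-h_j(X)\|_{L^q}\lesssim\delta_j^{(1+\beta)/2}.
\]

Put $h_{-1}=0$. The functional $h_j-h_{j-1}$ depends only on the path on $[\delta_j,T]$. By the Markov property, its conditional expectation given the past at time $\delta_j$ is $g_j(X_{\delta_j})$. Here $g_j$ is universally measurable, of polynomial growth, and independent of $x$. Jensen's inequality gives, on $V$,
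\[
F_h(\cdot,\th)=\sum_{j\ge0}P^\th_{\delta_j}g_j,\qquad\big(P^\th_{\delta_j}|g_j|^q\big)^{1/q}\lesssim\delta_j^{(1+\beta)/2}.
\]
For each term, use the better of this bound and Lemma \ref{lem:bel}. For $x\pm e\in V$ we obtain
\[
|\Delta_e^2F_h(x,\th)|\lesssim\sum_{j\ge0}\delta_j^{(1+\beta)/2}\min\Big(1,\frac{|e|^2}{\delta_j}\Big)\lesssim|e|^{1+\beta},
\]
which is A3.
\end{proof}

The next corollary answers the question in \cite[Remark 3.3]{s20} under B1--B3. In its second part, $\psi$ need not be constant near the initial value.

\begin{cor}\label{cor:open}
Suppose A1 and B1--B3. The following functions $H$ are of class $C^{1,\beta}$ near $\th_0$ for every $\beta<1$, and satisfy
\[
\gamma_n^{-1}\{H(\wh\th_n)-H(\th_0)\}\toD\n_\th H(\th_0)^\top Z^*.
\]
\begin{itemize}
\item[(i)] $H(\th)=\P(\tau^\th_A\le t)$, where $\tau_A^\th=\inf\{s>0:X_s^\th\in A\}$. The conclusion is uniform over $t\le T$ and all Borel sets $A\subset\R^d\setminus B(x_0,\eta)$.
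\item[(ii)] $H(\th)=\E[\psi(\inf_{t\le T}X_t^{\th,1})]$, where $\psi$ is right-continuous, its variation on $[-R,R]$ grows at most polynomially in $R$, and it has a Lipschitz derivative near $x_0^1$.
\end{itemize}
\end{cor}

\begin{proof}
(i) For $\th$ near $\th_0$, $\P(\tau_A^\th>t)$ is the limit as $k\to\infty$ of the probability of avoiding $[0,t+1/k]\times A$. Apply Theorem \ref{thm:main} with horizon $T+1$. A bound in $C^{1,\beta}$ is preserved under pointwise limits, and it implies the uniform convergence as in Theorem \ref{thm:general}.

(ii) Write $\psi=\psi_1+\psi_2$, where $\psi_1$ has compact support and a Lipschitz derivative, and $\psi_2$ vanishes near $x_0^1$. Theorem \ref{thm:main} covers $\psi_2$.

For $\psi_1$, regard $(x,\th)$ as the parameter. The process $X^{x,\th}-x$ starts at zero and solves an equation that satisfies B1--B3 for $(x,\th)$ near $(x_0,\th_0)$. For this equation, the functionals $w\mapsto\psi_1(s+\inf_tw^1_t)$, $s\in\R$, satisfy A2 by Step 1 above and A3$'$ by (S2). By Theorem \ref{thm:general},
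\[
G(s,x,\th)=\E\Big[\psi_1\Big(s+\inf_{t\le T}(X^{x,\th}_t-x)^1\Big)\Big]
\]
is of class $C^{1,\beta}$ in $(x,\th)$, uniformly in $s$. Its second differences in $s$ are uniformly of quadratic order. Lemma \ref{lem:holder} shows that $G$ is locally of class $C^{1,\beta}$ in all variables. Hence so is $G(x^1(\th),x(\th),\th)$, which is the expectation in question.
\end{proof}

\section{Examples and counterexamples}\label{sec:ex}

\subsection{Simultaneous confidence bands for ruin probabilities}

\begin{example}\label{ex:ruin}
Consider a surplus process with interest and tempered stable claims:
\[
\df X_t=(\mu+\rho X_t)\,\df t+\sigma\,\df W_t-\int_0^\infty z\,\widetilde N^\th(\df t,\df z),\qquad
\nu_\th(\df z)=\Lambda\,\frac{e^{-Mz}}{z^{1+\alpha}}\,\df z .
\]
Let $X_0=x_0$, and let all of $\th=(\mu,\rho,\sigma,\Lambda,M,\alpha)$ be unknown, with $\sigma_0,\Lambda_0,M_0>0$ and $0<\alpha_0<2$. Take $\nu(\df z)=z^{-1-\alpha'}e^{-M'z}\,\df z$ with $\alpha_0<\alpha'<2$ and $0<M'<M_0$. Then $\kappa=\Lambda z^{\alpha'-\alpha}e^{-(M-M')z}$, and B1--B3 hold on a small ball $\Theta$. This is so although different values of $\sigma$ or $\alpha$ give mutually singular path laws.

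Theorem \ref{thm:main} applies to the ruin probabilities
\[
\Psi_{f,t}(\th)=\P\big(X^\th_s<f(s)\text{ for some }s\le t\big),
\]
uniformly over $t\le T$ and all Borel barriers $f:[0,T]\to[-\infty,\infty)$ with $f\le x_0-\eta$ on $[0,\eta]$. Since $f$ may take the value $-\infty$, discrete monitoring schedules are included.

Suppose A1 with $Z^*\sim N_6(0,\Sigma)$ and $\Sigma$ invertible, and let $\wh\Sigma_n$ be consistent for $\Sigma$. Let $q_\epsilon$ be the upper $\epsilon$-quantile of $\chi^2_6$. With asymptotic probability at least $1-\epsilon$,
\[
|\Psi_{f,t}(\wh\th_n)-\Psi_{f,t}(\th_0)|\le\gamma_n\Big\{q_\epsilon\,\n\Psi_{f,t}(\wh\th_n)^\top\,\wh\Sigma_n\,\n\Psi_{f,t}(\wh\th_n)\Big\}^{1/2}+\gamma_n^{3/2}
\]
for all such $f$ and $t$ simultaneously. This follows from the uniform expansion at $\wh\th_n$ with $\beta>1/2$ and the Cauchy--Schwarz inequality.
\end{example}

\subsection{The role of the assumptions}

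In the next two examples, $d=1$, $N$ is a Poisson process with unit rate, and $H(\th)=\P(\inf_{t\le T}X_t^\th\ge0)$. Both models have the form \eqref{sde}, with $\nu_\th$ the uniform law on $[1,2]$ and $a=c$. Both satisfy B1, B2 and one half of B3.

\begin{example}[No ellipticity]
Let $X_t^\th=1-\th N_t$ and $\th_0=1$. Then $H(\th)=(1+T)e^{-T}$ for $1/2<\th\le1$, while $H(\th)=e^{-T}$ for $\th>1$. If $Z^*$ is a nondegenerate normal variable, the plug-in estimator is not even consistent.
\end{example}

\begin{example}[Non-invertible jumps]
Let $\df X_t=\df W_t+(\th-X_{t-})\,\df N_t$, with $X_0=1$ and $\th_0=0$. Each jump resets the process to $\th$. Put
\[
q_y(t)=\P\Big(y+\inf_{s\le t}W_s\ge0\Big)=\P(|W_t|\le y).
\]
Conditioning on the jump times gives
\[
H(\th)=e^{-T}\sum_{k\ge0}(q_1*q_\th^{*k})(T),
\]
where $*$ is convolution in time. We have $q_\th(t)\le\th^+\sqrt{2/(\pi t)}$, and the ratio of the two sides tends to one as $\th\downarrow0$. The terms with $k\ge2$ sum to $O(\th^2)$. By dominated convergence,
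\[
H(\th)-H(0)=C\th^++o(|\th|),\qquad C=e^{-T}\int_0^Tq_1(T-t)\sqrt{\frac2{\pi t}}\,\df t>0 .
\]
Under A1 the limit is $C\max(Z^*,0)$. Thus asymptotic normality can fail for a ruin probability even when the coefficients are affine, the equation is elliptic and the L\'evy measure is known.
\end{example}

\begin{example}[A barrier that touches the starting point]
Let $X^\th=\th W$ and $\th_0=1$, so that B1--B3 hold. Put
\[
f(t)=\big\{t\,(2\log\log(1/t)+4\log\log\log(1/t))\big\}^{1/2},
\]
and let $D=\{(t,x):0<t\le t_0,\ x\ge f(t)\}$. By Kolmogorov's test \cite[Section 1.8]{im65}, almost surely $W_t<f(t)$ for all sufficiently small $t>0$. So $H_{h_D}(1)>1/2$ if $t_0$ is small. For $\th>1$, the law of the iterated logarithm gives $H_{h_D}(\th)=0$. Hence $H_{h_D}$ is discontinuous at $\th_0$, although the starting point $(0,0)$ does not belong to $D$.
\end{example}

\begin{thebibliography}{99}

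\bibitem{bc17} Bally, V. and Caramellino, L. (2017). Convergence and regularity of probability laws by using an interpolation method. {\it Ann. Probab.}, {\bf 45}, 1110--1159.

\bibitem{bl84} Bensoussan, A. and Lions, J.-L. (1984). {\it Impulse Control and Quasi-Variational Inequalities}. Gauthier-Villars, Paris.

\bibitem{cf07} Cass, T. R. and Friz, P. K. (2007). The Bismut--Elworthy--Li formula for jump-diffusions and applications to Monte Carlo methods in finance. arXiv:math/0604311.

\bibitem{ck23} Crisan, D. and Kohatsu-Higa, A. (2023). A probabilistic representation of the derivative of a one dimensional killed diffusion semigroup. arXiv:2312.07084.

\bibitem{dm78} Dellacherie, C. and Meyer, P.-A. (1978). {\it Probabilities and Potential}. North-Holland, Amsterdam.

\bibitem{fp10} Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. {\it Bernoulli}, {\bf 16}, 343--360.

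\bibitem{fkl16} Frikha, N., Kohatsu-Higa, A. and Li, L. (2016). On the first hitting times of one dimensional elliptic diffusions. arXiv:1609.09327.

\bibitem{gs72} Gihman, I. I. and Skorohod, A. V. (1972). {\it Stochastic Differential Equations}. Springer, Berlin.

\bibitem{gk03} Gobet, E. and Kohatsu-Higa, A. (2003). Computation of Greeks for barrier and lookback options using Malliavin calculus. {\it Electron. Commun. Probab.}, {\bf 8}, 51--62.

\bibitem{i26} Ishitani, K. (2026). Infinite-dimensional integration by parts for conditioned diffusions and applications to barrier option Greeks. arXiv:2612.19477.

\bibitem{im65} It\^o, K. and McKean, H. P. (1965). {\it Diffusion Processes and Their Sample Paths}. Springer, Berlin.

\bibitem{k19} Kunita, H. (2019). {\it Stochastic Flows and Jump-Diffusions}. Springer, Singapore.

\bibitem{l14} Last, G. (2014). Perturbation analysis of Poisson processes. {\it Bernoulli}, {\bf 20}, 486--513.

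\bibitem{lb24} Liang, V. and Borovkov, K. (2024). On time-dependent boundary crossing probabilities of diffusion processes as differentiable functionals of the boundary. arXiv:2401.16787.

\bibitem{mdl26} Meng, Q., Duan, J. and Lucarini, V. (2026). Linear response theory for jump-driven stochastic systems: transient statistics and escape dynamics. arXiv:2609.12013.

\bibitem{m64} Moser, J. (1964). A Harnack inequality for parabolic differential equations. {\it Comm. Pure Appl. Math.}, {\bf 17}, 101--134.

\bibitem{n64} Nelson, E. (1964). Feynman integrals and the Schr\"odinger equation. {\it J. Math. Phys.}, {\bf 5}, 332--343.

\bibitem{pw04} Privault, N. and Wei, X. (2004). A Malliavin calculus approach to sensitivity analysis in insurance. {\it Insurance Math. Econom.}, {\bf 35}, 679--690.

\bibitem{s20} Shimizu, Y. (2020). Asymptotic distributions for estimated expected functionals of general random elements. arXiv:2005.02532.

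\end{thebibliography}
\end{document}
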